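\documentclass[envcountsect,envcountsame,11pt]{llncs}
\usepackage[a4paper,hmargin=1in,vmargin=1.2in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hs}{\mathrm{H}}
\newcommand{\Hb}{\mathrm{H}_{\mathrm{bin}}}
\newcommand{\Hmin}{\mathrm{H}_{\infty}^{\varepsilon}}
\newcommand{\tX}{\tilde{X}}

\title{A Tight High-Order Entropic Uncertainty Relation\\ With a Short Seed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Let $\cB$ be a finite set of bases of one qudit whose average Shannon uncertainty is at least $h$. Damg{\aa}rd, Fehr, Renner, Salvail and Schaffner showed that measuring $n$ qudits in a uniformly random basis from $\cB^n$ produces about $hn$ bits of smooth min-entropy. They asked whether a small subset of $\cB^n$ can do the same. We show that it can, for every $\cB$. For any fixed loss in the entropy rate, and any error $\eps\le\frac12$ covered by their theorem, an explicit subset of size $(n/\eps)^{O(1)}$ suffices. The exponent depends on $\cB$ and on the loss.

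The basis can thus be chosen with $O(\log(n/\eps))$ random bits. At positive rates this is optimal up to a constant factor for $\eps\le 1/n$. For the six-state bases, whose rate is $2/3$, we also show that some dependence on $n$ is unavoidable.

As applications, we remove the sifting step from key distribution against eavesdroppers with sublinear quantum memory, using a pre-shared key of polylogarithmic length. We also lock uniformly random messages into unentangled qubits, with a short key, at any rate below $1/(2\ln 2)\approx 0.72$. The results are asymptotic and the constants are large.
\end{abstract}

\section{Introduction}

In many quantum protocols an honest party receives $n$ systems, possibly entangled and prepared by an adversary, and measures each in a basis taken from a small set $\cB$. Security then depends on how hard the string of outcomes is to guess once the bases are known. The appropriate measure for this is smooth min-entropy.

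Damg{\aa}rd, Fehr, Renner, Salvail and Schaffner~\cite{DFRSS07} determined this quantity to first order when the bases are independent. Suppose that $\cB$ consists of $b$ bases in dimension $d$. Suppose also that, on average over these bases, every state of a single system gives an outcome of Shannon entropy at least $h$. Their main theorem says that for every state of $n$ systems and every $0<\lambda<\frac12$, the outcome $X$ of a measurement in a uniform basis $\Theta\in\cB^n$ satisfies
\begin{equation}\label{eq:old}
\mathrm{H}_\infty^{\eps_0}(X\,|\,\Theta)\ \ge\ (h-2\lambda)n\,,
\qquad\text{where}\quad
\eps_0=\exp\Bigl(-\frac{\lambda^2 n}{32\log(bd/\lambda)^2}\Bigr)\,.
\end{equation}
Choosing $\Theta$ costs $n\log b$ random bits, which is more than the $hn$ bits that~\eqref{eq:old} guarantees. The first open problem of~\cite{DFRSS07} asks whether the relation survives when $\Theta$ is drawn from a small subset of $\cB^n$.

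The obstacle is entanglement between positions whose bases are correlated. For the two BB84 bases there is some room: by the inequality of Maassen and Uffink~\cite{MU88}, using one basis for all qubits still gives Shannon entropy $n/2$ on average. In general there is no such room. The three bases of the six-state protocol have $h=2/3$, but two qubits that share a basis can be put in a singlet state, and they then yield only $1/2$ bit each.

In this paper we answer the question for all $\cB$.

\medskip\noindent
{\bf\em Uncertainty Relation (informal):} {\em Fix $\cB$ and $\lambda$ as above. There is a constant $C$ such that for all $n$ and all $\eps_0\le\eps\le\frac12$ there is an explicit set $\cT\subseteq\cB^n$ of size at most $(n/\eps)^C$ with the following property. If any state of $n$ systems is measured in a uniformly random basis $\Theta\in\cT$, then}
\begin{equation}\label{eq:new}
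\Hmin(X\,|\,\Theta)\ \ge\ (h-2\lambda)n\,.
\end{equation}

As in~\eqref{eq:old}, product states show that the rate cannot be improved when $h$ is the best single-system bound. The size of $\cT$ is optimal up to the value of $C$ when $h>2\lambda$ and $\eps\le1/n$, because $\Omega(1/\eps)$ bases are always needed. In particular, for $h>0$, entropy $(h-o(1))n$ with negligible error can be obtained from a seed of $s(n)$ bits if and only if $s(n)=\omega(\log n)$.

The construction is simple. Apart from a few positions, the basis of system $i$ is obtained by taking a signed sum of the entries of the seed, scaling it, rounding it down, and reducing it modulo $b$.

\paragraph{Application I: Key Distribution Without Sifting.}
The open problem in~\cite{DFRSS07} was motivated by quantum key distribution (QKD) against an eavesdropper with bounded quantum memory. The protocol there discards every position at which Alice and Bob chose different bases, and so keeps a fraction $1/b$ of the qubits. With~\eqref{eq:new}, they can derive the bases from a short shared key and keep everything.

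\medskip\noindent
{\bf\em QKD Without Sifting:} {\em Let $\cB$ be a set of qubit bases, and let the channel flip bits independently with probability $p$, where $\Hb(p)<h$. Against eavesdroppers with $o(n)$ qubits of memory, a pre-shared key of $O(\log^2n)$ bits suffices to generate $h-\Hb(p)-o(1)$ secret bits per transmitted qubit.}

\medskip\noindent
For the six-state protocol this triples the rate obtained in~\cite{DFRSS07}, at the same tolerated noise of about $17\%$.

\paragraph{Application II: Locking With Unentangled Qubits.}
A locking scheme~\cite{DHLST04} encodes a long message under a short key, so that a measurement made without the key reveals little about the message. Fawzi, Hayden and Sen~\cite{FHS13} gave a scheme with a logarithmic key that uses only BB84 states and a little over $4$ qubits per message bit. For uniform messages we need a little over $1.5$ qubits per bit with the six-state bases. With more single-qubit bases we approach $2\ln2\approx1.39$.

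\paragraph{History and Related Work.}
The relation~\eqref{eq:old} has been strengthened in two directions. Ng, Berta and Wehner~\cite{NBW12} found the exact R\'enyi entropy bounds of orders in $(1,2]$ for the BB84 and six-state bases, and obtained much better finite-size estimates. Berta, Fawzi and Wehner~\cite{BFW14} and Dupuis, Fawzi and Wehner~\cite{DFW15} allowed quantum side information; see also the entropy accumulation theorem~\cite{DFR20}. These relations for single-qudit measurements spend fresh randomness on every system. Our improvement concerns the number of bases. We do not improve their finite-size estimates, and we treat quantum side information only through a bound on its size.

Min-entropy relations for few product bases have been derived from pairwise overlaps. The relation of~\cite{DFSS05} uses two bases and holds with probability about $1/2$. Fawzi, Hayden and Sen~\cite{FHS13} and Bouman, Fehr, Gonz\'alez-Guill\'en and Schaffner~\cite{BFGS12} index BB84 bases by the words of a code. They get a better trade-off between error and family size than we do. However, their entropy bound is half the minimum distance of the code, hence at most about $n/4$ for large families. Ballester and Wehner~\cite{BW07} showed that pairwise unbiasedness alone cannot guarantee more than $n/2$. Higher rates with few bases are known when the bases may be entangled~\cite{HLSW04,FHS13}. We know of no earlier result that reaches the rate $h$ for a general $\cB$, or the rate $2/3$ for the six-state bases, with a subexponential subset of $\cB^n$.

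Our proof borrows three ideas. Applying the single-system bound to the state left by measuring other systems is the central step of~\cite{DFRSS07}. Cutting space into slabs along nearly orthogonal directions, with buffer zones between the slabs, comes from the construction of induced matchings by Fischer et al.~\cite{FLNRRS02}. Passing from a set of outcomes to its Hamming neighbourhood is in the spirit of the blowing-up lemma~\cite{AGK76,Marton86}. What we add is a weighted distribution on real-valued seeds and outcomes, which takes the place of the martingale in~\cite{DFRSS07}.

\section{Preliminaries}

\subsection{Notation and Terminology}

Logarithms are binary unless written $\ln$. We write $\Hs$ for Shannon entropy and $\Hb$ for the binary entropy function. Throughout, $b,d\ge2$ are integers and $[d]=\{0,\dots,d-1\}$. The restriction of a string $x$ to a set $S$ of positions is $x_S$. A set $\cB$ of $b$ orthonormal bases of $\mathbb{C}^d$ is identified with $\Z_b=\{0,\dots,b-1\}$. For $\theta\in\cB^n$, the vectors of the corresponding product basis are $|x\rangle_\theta$ with $x\in[d]^n$. A function of $n$ is \emph{negligible} if it is $n^{-\omega(1)}$.

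\subsection{Smooth Min-Entropy}

We use the definition of~\cite{DFRSS07}. Thus $\Hmin(X\,|\,Y)\ge r$ means that there is an event $\cE$ with $\Pr[\cE]\ge1-\eps$ such that
\[
\Pr[X=x,\ \cE\mid Y=y]\le2^{-r}\qquad\text{for all $x$ and all $y$ of positive probability.}
\]

\subsection{Nearly Orthogonal Sign Vectors}

The next lemma is a standard construction of small-bias sets~\cite{NN93}. Appendix~\ref{app:matrix} gives a proof with the parameters we need.

\begin{lemma}\label{lem:matrix}
Let $0<\eta<1$, and let $m,n$ be integers with $2\eta^{-2}\ln(4n)\le m\le n$. There is a matrix $A\in\{\pm1\}^{n\times m}$, with rows $a_1,\dots,a_n$, such that
\begin{enumerate}
\item[(i)] $|\langle a_i,a_j\rangle|\le\eta m$ for all $i\ne j$;
\item[(ii)] $\|Az\|_2\le\sqrt{2n}\,\|z\|_2$, and hence $\|Az\|_1\le\sqrt2\,n\|z\|_2$, for all $z\in\R^m$.
\end{enumerate}
It can be computed deterministically in time polynomial in $n$.
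\end{lemma}

\section{The Uncertainty Relation}

The core of the argument is classical. It needs only the following two properties of the outcome distributions.

\begin{definition}\label{def:ns}
A family $(P_\theta)_{\theta\in\Z_b^n}$ of distributions of $X\in[d]^n$ is \emph{non-signalling} if, for every set $S$ of positions, the distribution of $X_S$ depends only on $\theta_S$. Such a family has \emph{local uncertainty} $h\ge0$ if the following holds for every $S$, every $i\notin S$, every $\theta_S$, and every value $y$ of $X_S$ of positive probability. If $\pi_c$ is the distribution of $X_i$ given $X_S=y$ when $\theta_i=c$, then
\[
\frac1b\sum_{c\in\Z_b}\Hs(\pi_c)\ \ge\ h\,.
\]
\end{definition}

Let $0<\delta\le1/22$, and put
\[
\gamma=\delta^3/b\,,\qquad \kappa(\delta)=\Hb(11\delta)+17\delta\log d\,.
\]
Let $m$ and $M$ be integers with
\begin{equation}\label{eq:params}
2(b/\delta)^2\ln(4n)\le m\le n\,,\qquad M\ge2/\gamma^2\,,
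\end{equation}
and take the matrix $A$ of Lemma~\ref{lem:matrix} with $\eta=\delta/b$. For $z\in\R^m$ define
\begin{equation}\label{eq:generator}
\varphi_i(z)=\frac{\delta^2}{\sqrt m}\,\langle a_i,z\rangle\,,\qquad
\theta_i(z)=\lfloor\varphi_i(z)\rfloor\bmod b\,,\qquad
\theta(z)=\bigl(\theta_1(z),\dots,\theta_n(z)\bigr)\,.
\end{equation}

\begin{theorem}\label{thm:classical}
Let $(P_\theta)$ be non-signalling with local uncertainty $h$, and let the parameters be as above. Let $K$ be uniform on $\{0,\dots,M-1\}^m$, and given $K$ let $X$ have distribution $P_{\theta(K)}$. Then every $\cL\subseteq[d]^n$ with $\Pr[X\in\cL]\ge e^{-\gamma m}$ satisfies
\[
\log|\cL|\ \ge\ \bigl(h-\kappa(\delta)\bigr)n\,.
\]
\end{theorem}

The proof is in Appendix~\ref{app:classical}; here is the idea. Allow the seed to be a real vector and move it in the direction $a_i$ until $\theta_i$ has taken all $b$ values. By near-orthogonality, every other $\varphi_j$ moves by at most $\delta$. So a basis $\theta_j$ can change only if $\varphi_j$ was close to an integer. If we ignore such positions, then $\theta_i$ behaves like a fresh random choice, and position $i$ contributes about $h$ bits of Shannon entropy.

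To handle an event of probability as small as $e^{-\gamma m}$, we reweight the joint distribution of seed and outcome towards $\cL$. The weight depends smoothly on the seed and disregards the ignored positions. It is strong enough to bring the outcome close to $\cL$, yet it varies little along a typical direction $a_i$. The reweighted outcome therefore still has entropy about $hn$, which forces $\cL$ to be large.

We turn to quantum measurements.

\begin{definition}[\cite{DFRSS07}]
A number $h\ge0$ is an \emph{average entropic uncertainty bound} for $\cB$ if $\frac1b\sum_{\vartheta\in\cB}\Hs(P_{\sigma,\vartheta})\ge h$ for all states $\sigma$ on $\mathbb{C}^d$. Here $P_{\sigma,\vartheta}$ is the outcome distribution of $\sigma$ in the basis $\vartheta$.
\end{definition}

Given $0<\lambda<\frac12$, let $\delta$ be the largest number of the form $1/j$, with $j\ge22$ an integer, for which $\kappa(\delta)\le\lambda$. Then $\delta=\Theta(\lambda/\log(d/\lambda))$. Given also $n$ and $0<\eps\le\frac12$, put
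\begin{equation}\label{eq:seed}
m=\Bigl\lceil\max\Bigl\{\frac{2b^2}{\delta^2}\ln(4n),\ \frac{b}{\delta^3}\ln\frac1\eps\Bigr\}\Bigr\rceil\,,
\qquad
s=m\,\Bigl\lceil\log\frac{2b^2}{\delta^6}\Bigr\rceil\,.
\end{equation}
For fixed $b$, $d$ and $\lambda$ we have $s=O(\log(n/\eps))$.

\begin{theorem}\label{thm:main}
Let $\cB$ be a set of $b$ orthonormal bases of $\mathbb{C}^d$ with average entropic uncertainty bound $h$. Let $\lambda$, $\eps$ and $s$ be as above, and assume $s\le\lambda n/(1+\log d)$. Then there is an injective map $\Gamma:\{0,1\}^s\to\cB^n$, computable in time polynomial in $n$, with the following property. Let $\rho$ be any state on $(\mathbb{C}^d)^{\otimes n}$, let $K$ be uniform on $\{0,1\}^s$, and let $X$ be the outcome of measuring $\rho$ in the basis $\Theta=\Gamma(K)$. Then
\[
\Hmin(X\,|\,\Theta)=\Hmin(X\,|\,K)\ \ge\ (h-2\lambda)n\,.
\]
\end{theorem}

\begin{proof}
Put $n'=n-s$ and $M=2^{s/m}$, and read $K$ as an element of $\{0,\dots,M-1\}^m$. Since $m\le s\le n/4$, the conditions~\eqref{eq:params} hold with $n'$ in place of $n$. On the first $n'$ systems, let $\Gamma(k)$ be the string $\theta(k)$ of~\eqref{eq:generator}. On the last $s$ systems, let it spell out the bits of $k$ using two of the bases. This makes $\Gamma$ injective. The roundings in~\eqref{eq:generator} can be computed exactly by comparing squares of integers.

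Let $X'$ be the outcome on the first $n'$ systems, and let $P_\theta$ be its distribution in the basis $\theta\in\cB^{n'}$. This family is non-signalling. Measuring the systems in $S$ with outcome $y$ leaves a system $i\notin S$ in a state that does not depend on $\theta_i$. The definition of $h$ applies to that state, so the family has local uncertainty $h$.

Put $r=(h-\lambda)n'-s$ and
\[
\cL=\bigl\{x':\ P_{\theta(k)}(x')>2^{-r}\text{ for some }k\bigr\}\,.
\]
Each $k$ contributes fewer than $2^r$ strings, so $|\cL|<2^{(h-\lambda)n'}\le2^{(h-\kappa(\delta))n'}$. By Theorem~\ref{thm:classical}, $\Pr[X'\in\cL]<e^{-\gamma m}\le\eps$. The event $\cE=\{X'\notin\cL\}$ satisfies $\Pr[X=x,\ \cE\mid K=k]\le2^{-r}$ for all $x$ and $k$. Finally, $h\le\log d$ gives
\[
r\ \ge\ (h-\lambda)n-s(1+\log d)\ \ge\ (h-2\lambda)n\,,
\]
as required.\qed
\end{proof}

The hypothesis on $s$ fails only when the seed would have linear length, and then independent bases are affordable. This gives the relation announced in the introduction.

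\begin{corollary}\label{cor:range}
Fix $\cB$, $h$ and $\lambda$ as in Theorem~\ref{thm:main}, and let $\eps_0$ be as in~\eqref{eq:old}. There is a constant $C=C(b,d,\lambda)$ such that for all $n$ and all $\eps_0\le\eps\le\frac12$ there is an explicit $\cT\subseteq\cB^n$ with $|\cT|\le(n/\eps)^C$ for which~\eqref{eq:new} holds for every state, with $\Theta$ uniform on $\cT$.
\end{corollary}

\begin{proof}
If $s\le\lambda n/(1+\log d)$, take the image of $\Gamma$. Otherwise take $\cT=\cB^n$ and use~\eqref{eq:old}. In the second case $\log|\cT|=n\log b\le s(1+\log d)(\log b)/\lambda=O(\log(n/\eps))$.\qed
\end{proof}

\begin{corollary}\label{cor:negl}
Fix $\cB$ with average entropic uncertainty bound $h$, and let $s(n)=\omega(\log n)$. There are sets $\cT_n\subseteq\cB^n$ of size at most $2^{s(n)}$ and a negligible $\eps$ such that $\Hmin(X\,|\,\Theta)\ge(h-o(1))n$ for all states, with $\Theta$ uniform on $\cT_n$.
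\end{corollary}

\begin{proof}
We may assume $s(n)\le\sqrt n$. Write $s(n)=g(n)\log n$ and take $\eps=n^{-\sqrt{g(n)}}$. For each fixed $\lambda$ and all large $n$, Theorem~\ref{thm:main} applies with a seed of $O(\sqrt{g(n)}\log n)\le s(n)$ bits. Now let $\lambda$ tend to $0$ slowly enough.\qed
\end{proof}

The BB84 bases have $h=\frac12$~\cite{MU88} and the six-state bases have $h=\frac23$~\cite{Sanchez93}. For example, $O(\log^2n)$ random bits suffice to obtain $(\frac23-o(1))n$ bits of smooth min-entropy, with negligible error, from six-state measurements on any $n$ qubits.

The next proposition limits how small the set of bases can be. Its second part uses maximally entangled pairs, as in~\cite{BW07}.

\begin{proposition}\label{prop:lower}
Let $0<\eps\le\frac12$, and let $\Theta$ have any distribution supported on $N$ elements of $\cB^n$.
\begin{enumerate}
\item[(i)] If $\Hmin(X\,|\,\Theta)>1$ for every state, then $N>1/(2\eps)$.
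\item[(ii)] If $d=2$, $\alpha>0$, and $\Hmin(X\,|\,\Theta)>(\frac12+\alpha)n+1$ for every state, then
\[
N>\lfloor\log_b(2\alpha n)\rfloor/(2\eps)\,.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose $N\le k/(2\eps)$ for a positive integer $k$. Then the $\min\{k,N\}$ most likely bases have total probability at least $2\eps$. Hence any event of probability at least $1-\eps$ has conditional probability at least $\frac12$ given one of these bases. If some state has at most $2^r$ possible outcomes in each of them, it follows that $\Hmin(X\,|\,\Theta)\le r+1$ for that state.

For (i), take $k=1$ and a vector of the most likely basis, so that $r=0$.

For (ii), take $k=\lfloor\log_b(2\alpha n)\rfloor$; there is nothing to prove if $k\le0$. Put two positions in the same class if each of the selected strings assigns them the same basis. There are at most $b^k\le2\alpha n$ classes. Pair up the positions within each class, leaving at most one over, and put each pair in a singlet state. A singlet has only two possible outcomes when both qubits are measured in the same basis. So we may take $r=(n+b^k)/2\le(\frac12+\alpha)n$.\qed
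\end{proof}

Part (i) shows that Corollary~\ref{cor:range} is optimal up to the constant $C$ when $h>2\lambda$ and $\eps\le1/n$. It also shows that $s(n)=\omega(\log n)$ is necessary in Corollary~\ref{cor:negl} when $h>0$. By part (ii), any fixed rate above $\frac12$ on qubits requires a seed of $\log(1/\eps)+\log\log n-O(1)$ bits.

For the applications we restate Theorem~\ref{thm:main} for a sender who prepares states.

\begin{corollary}\label{cor:prepare}
Under the hypotheses of Theorem~\ref{thm:main}, let $X\in[d]^n$ be uniform and independent of $K$. Let $U$ be the outcome of any POVM, chosen independently of $K$ and $X$, applied to $|X\rangle_{\Gamma(K)}$. Then $\Hmin(X\,|\,K)\ge(h-2\lambda)n$ holds conditionally on every value of $U$ of positive probability. In particular $\Hmin(X\,|\,KU)\ge(h-2\lambda)n$.
\end{corollary}

\begin{proof}
If $\Pi_u$ is the POVM element for $u$, then $\Pr[X=x,U=u\mid K=k]=d^{-n}\langle x|\Pi_u|x\rangle$, with $|x\rangle=|x\rangle_{\Gamma(k)}$. Summing over $x$ shows that $U$ is independent of $K$. Given $U=u$, the string $X$ is distributed as the outcome of measuring $\Pi_u/\mathrm{tr}\,\Pi_u$ in the basis $\Gamma(K)$. Apply Theorem~\ref{thm:main} to this state.\qed
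\end{proof}

\section{Application: Quantum Key Distribution}

Let $d=2$, and let Alice and Bob share a secret uniform $K\in\{0,1\}^s$ and an authentic classical channel. The idea of taking the bases from a shared key goes back to Hwang, Koh and Han~\cite{HKH98}. The protocol has three steps.
\begin{enumerate}
\item Alice picks a uniform $X\in\{0,1\}^n$ and sends $|X\rangle_{\Gamma(K)}$. Bob measures in the basis $\Gamma(K)$.
\item They use $c$ bits of public communication to correct Bob's string.
\item Alice announces a random member $F$ of a two-universal family of hash functions with $\ell$ output bits. The key is $F(X)$.
\end{enumerate}
We use the adversarial model of~\cite{DFRSS07}. Eve may act arbitrarily on the transmitted qubits. After Step~1 she retains unlimited classical data $U$ and at most $q$ qubits.

We need privacy amplification~\cite{RK05} in the form given in~\cite[Sect.~4.1]{DFRSS07}. Suppose that $X$ and $V$ are classical, that $E$ is a register of $q'$ qubits, and that $F$ is independent of them. Then $F(X)$ is within trace distance $\frac12\,2^{-(\Hmin(X|V)-q'-\ell)/2}+2\eps$ of being uniform and independent of $(F,V,E)$.

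\begin{theorem}
Under the hypotheses of Theorem~\ref{thm:main}, the key $F(X)$ is within trace distance
\[
\tfrac12\,2^{-\frac12\left((h-2\lambda)n-q-c-\ell\right)}+2\eps
\]
of being uniform and independent of $K$ and of Eve's entire view.
\end{theorem}

\begin{proof}
Eve's classical data $U$ is the outcome of a POVM on Alice's qubits, so Corollary~\ref{cor:prepare} applies. Use privacy amplification with $V=(K,U)$, and let $E$ consist of Eve's $q$ qubits and the $c$ public bits.\qed
\end{proof}

If the channel flips bits independently with probability $p$, then $c=(\Hb(p)+o(1))n$ suffices, with a single message from Alice. Let $q=o(n)$, and choose $\lambda=o(1)$, a negligible $\eps$ and $s\le\log^2n$ as in the proof of Corollary~\ref{cor:negl}. Then the key can have length $\ell=(h-\Hb(p)-o(1))n$. Setting aside $s$ bits of it as the seed for the next run does not change this rate.

\section{Application: Locking}

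We use the permutation extractors of Fawzi, Hayden and Sen~\cite[Theorem~2.14]{FHS13}. For every $\alpha\in(0,1)$ there is a constant $c_\alpha$ such that the following holds for $0<\eps<\frac12$ and $c_\alpha\log(n/\eps)\le r\le n$. There is an explicit family $(\tau_j)$ of permutations of $\{0,1\}^n$, indexed by $O(\log(n/\eps))$ bits, that extracts $(1-\alpha)r$ bits. That is, if $X$ has min-entropy at least $r$ and $J$ is an independent uniform index, then the first $\lfloor(1-\alpha)r\rfloor$ bits of $\tau_J(X)$ are $\eps$-close to uniform. We combine these with our relation in the way that~\cite{FHS13} combine them with theirs.

\begin{theorem}
Let $\cB$ be a finite set of qubit bases with average entropic uncertainty bound $h$, and let $0<R<h$. There is a constant $c>0$ such that the following holds for all large $n$ and all $2^{-cn}\le\eps\le\frac14$. A uniform message $W$ of $\lfloor Rn\rfloor$ bits can be encoded in a product of $n$ basis vectors from $\cB$, using private randomness and a key of $O(\log(n/\eps))$ bits, so that
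\begin{enumerate}
\item[(i)] with the key, $W$ is recovered by single-qubit measurements and classical processing;
\item[(ii)] for every measurement made without the key, and every outcome of it, the conditional distribution of $W$ is $2\eps$-close to uniform.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\lambda,\alpha>0$ with $(1-\alpha)(h-2\lambda)>R$, and put $r=\lfloor(h-2\lambda)n\rfloor-1$. For small $c$ and large $n$, both Theorem~\ref{thm:main} and the extractor apply. The key is $(K,J)$. Pad $W$ to $n$ bits with private random bits, apply $\tau_J^{-1}$ to obtain $X$, and send $|X\rangle_{\Gamma(K)}$. Claim (i) is clear.

The variables $X$, $K$ and $J$ are uniform and independent. So for any measurement outcome $U$, the index $J$ is independent of $(X,U)$. Given $U=u$, condition further on the event supplied by Corollary~\ref{cor:prepare}. This changes the distribution of $X$ by at most $\eps$ and leaves min-entropy at least $r$. Since $W$ is a prefix of $\tau_J(X)$ of length at most $(1-\alpha)r$, claim (ii) follows.\qed
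\end{proof}

The six-state bases allow every $R<2/3$. The entropy of a pure qubit state, averaged over a Haar-random basis, is $1/(2\ln2)$~\cite{JRW94}. This entropy is uniformly continuous in the state and the basis, so a large random finite set of bases has $h$ as close to $1/(2\ln2)$ as we like. Hence every $R<1/(2\ln2)$ can be achieved.

\section{Open Problems}

For constant $\eps$ and the six-state bases, the number of bases needed for a rate close to $2/3$ lies between $\Omega(\log n)$ and $n^{O(1)}$. We do not know its true order. Nor do we know whether the factor in front of $\log(1/\eps)$ in the seed length can be brought close to $1$. Reducing the constants in~\eqref{eq:seed} would be necessary for any practical use.

It would also be useful to have a short-seed version of the relations in~\cite{DFW15}, where the bound depends on the entanglement between the measured systems and the adversary rather than on the size of her memory.

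\begin{thebibliography}{99}

\bibitem{AGK76} R.~Ahlswede, P.~G\'acs, and J.~K\"orner. Bounds on conditional probabilities with applications in multi-user communication. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 34, 1976.

\bibitem{BW07} M.~Ballester and S.~Wehner. Entropic uncertainty relations and locking: tight bounds for mutually unbiased bases. \emph{Phys. Rev. A}, 75:022319, 2007.

\bibitem{BFW14} M.~Berta, O.~Fawzi, and S.~Wehner. Quantum to classical randomness extractors. \emph{IEEE Trans. Inf. Theory}, 60, 2014. arXiv:1111.2026.

\bibitem{BFGS12} N.~Bouman, S.~Fehr, C.~Gonz\'alez-Guill\'en, and C.~Schaffner. An all-but-one entropic uncertainty relation, and application to password-based identification. In \emph{TQC 2012}. arXiv:1105.6212.

\bibitem{DFRSS07} I.~Damg{\aa}rd, S.~Fehr, R.~Renner, L.~Salvail, and C.~Schaffner. A tight high-order entropic quantum uncertainty relation with applications. In \emph{CRYPTO 2007}. Full version: arXiv:quant-ph/0612014.

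\bibitem{DFSS05} I.~Damg{\aa}rd, S.~Fehr, L.~Salvail, and C.~Schaffner. Cryptography in the bounded quantum-storage model. In \emph{FOCS 2005}.

\bibitem{DHLST04} D.~DiVincenzo, M.~Horodecki, D.~Leung, J.~Smolin, and B.~Terhal. Locking classical correlations in quantum states. \emph{Phys. Rev. Lett.}, 92:067902, 2004.

\bibitem{DFR20} F.~Dupuis, O.~Fawzi, and R.~Renner. Entropy accumulation. \emph{Commun. Math. Phys.}, 379, 2020.

\bibitem{DFW15} F.~Dupuis, O.~Fawzi, and S.~Wehner. Entanglement sampling and applications. \emph{IEEE Trans. Inf. Theory}, 61, 2015. arXiv:1305.1316.

\bibitem{FHS13} O.~Fawzi, P.~Hayden, and P.~Sen. From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking. \emph{J. ACM}, 60(6), 2013. arXiv:1010.3007.

\bibitem{FLNRRS02} E.~Fischer, E.~Lehman, I.~Newman, S.~Raskhodnikova, R.~Rubinfeld, and A.~Samorodnitsky. Monotonicity testing over general poset domains. In \emph{STOC 2002}.

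\bibitem{HLSW04} P.~Hayden, D.~Leung, P.~Shor, and A.~Winter. Randomizing quantum states: constructions and applications. \emph{Commun. Math. Phys.}, 250, 2004.

\bibitem{HKH98} W.~Y. Hwang, I.~G. Koh, and Y.~D. Han. Quantum cryptography without public announcement of bases. \emph{Phys. Lett. A}, 244, 1998.

\bibitem{JRW94} R.~Jozsa, D.~Robb, and W.~Wootters. Lower bound for accessible information in quantum mechanics. \emph{Phys. Rev. A}, 49, 1994.

\bibitem{MU88} H.~Maassen and J.~Uffink. Generalized entropic uncertainty relations. \emph{Phys. Rev. Lett.}, 60:1103, 1988.

\bibitem{Marton86} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inf. Theory}, 32, 1986.

\bibitem{NN93} J.~Naor and M.~Naor. Small-bias probability spaces: efficient constructions and applications. \emph{SIAM J. Comput.}, 22, 1993.

\bibitem{NBW12} N.~Ng, M.~Berta, and S.~Wehner. A min-entropy uncertainty relation for finite size cryptography. \emph{Phys. Rev. A}, 86:042315, 2012. arXiv:1205.0842.

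\bibitem{RK05} R.~Renner and R.~K\"onig. Universally composable privacy amplification against quantum adversaries. In \emph{TCC 2005}.

\bibitem{Sanchez93} J.~S\'anchez. Entropic uncertainty and certainty relations for complementary observables. \emph{Phys. Lett. A}, 173, 1993.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:classical} (Classical Relation)}\label{app:classical}

Fix $\cL$ with $\Pr[X\in\cL]\ge e^{-\gamma m}$. We construct a random string $\tX$ that is close to $\cL$ in Hamming distance and has Shannon entropy almost $hn$. Put
\[
\beta=\frac{\gamma m}{\delta n}\,,\qquad\text{so that}\qquad b\beta=\frac{\delta^2m}{n}\le\delta^2\,.
\]

\paragraph{The Weighted Distribution.}
For $z\in\R^m$ define
\[
g_j(z)=\min\Bigl\{1,\ \max\bigl\{0,\ \delta^{-1}\mathrm{dist}(\varphi_j(z),\Z)-1\bigr\}\Bigr\}\,,
\qquad G(z)=\{j:\ g_j(z)>0\}\,.
\]
Thus $j\in G(z)$ exactly when $\varphi_j(z)$ is more than $\delta$ away from every integer, and $g_j(z)=1$ when it is at least $2\delta$ away. Let $D_0(z)$ be the $\ell_1$-distance from $z$ to the cube $[0,M]^m$. For $x\in[d]^n$ put
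\[
\Delta(z,x)=\min_{x'\in\cL}\ \sum_{j:\,x_j\ne x'_j}g_j(z)\,,\qquad
D(z,x)=\gamma D_0(z)+\beta\Delta(z,x)\,.
\]
The function $D$ has three properties.
\begin{enumerate}
\item[(D1)] For fixed $z$, it depends on $x$ only through $x_{G(z)}$.
\item[(D2)] Changing one symbol of $x$ changes it by at most $\beta$.
\item[(D3)] For fixed $x$, it is Lipschitz in $z$ for the Euclidean norm, with constant $(1+\sqrt2)\gamma\sqrt m$.
\end{enumerate}
The first two are immediate. For the third, $D_0$ is $\sqrt m$-Lipschitz, and Lemma~\ref{lem:matrix}(ii) gives
\[
\beta\,|\Delta(z,x)-\Delta(z',x)|
\le\frac\beta\delta\sum_j|\varphi_j(z-z')|
\le\frac{\beta\delta}{\sqrt m}\,\sqrt2\,n\,\|z-z'\|_2
=\sqrt2\,\gamma\sqrt m\,\|z-z'\|_2\,.
\]
Since $M\ge2/\gamma^2$, we also have
\begin{equation}\label{eq:volume}
\int_{\R^m}e^{-\gamma D_0(z)}\,dz=(M+2/\gamma)^m\le M^me^{\gamma m}\,.
\end{equation}
Let $(Z,\tX)\in\R^m\times[d]^n$ have the density
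\[
Q(z,x)=\cN^{-1}\,e^{-D(z,x)}\,P_{\theta(z)}(x)\,.
\]
The normalizing constant $\cN$ is positive, and it is finite by~\eqref{eq:volume}. We write $Q(z)=\sum_xQ(z,x)$. All expectations below refer to $(Z,\tX)$.

\begin{lemma}\label{lem:close}
$\E\,\Delta(Z,\tX)\le3\delta n$.
\end{lemma}

\begin{proof}
We first bound $\cN$ from below. Let $k\in\{0,\dots,M-1\}^m$ and $z\in k+[0,1)^m$, so that $D_0(z)=0$. Let $J=\{j:\theta_j(z)=\theta_j(k)\}$. Every $j\in G(z)\setminus J$ satisfies $|\varphi_j(z-k)|>\delta$. On the other hand,
\[
\sum_j\varphi_j(z-k)^2\le\frac{\delta^4}{m}\cdot2n\,\|z-k\|_2^2\le2\delta^4n\,.
\]
Hence $|G(z)\setminus J|\le2\delta^2n\le\delta n$.

Consider the set of strings $x$ that agree on $J$ with some member of $\cL$. Each of them has $\Delta(z,x)\le\delta n$, and so $D(z,x)\le\gamma m$. By non-signalling, this set has the same probability under $P_{\theta(z)}$ as under $P_{\theta(k)}$. That probability is at least $P_{\theta(k)}(\cL)$. Integrating over the unit cubes gives
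\[
\cN\ \ge\ e^{-\gamma m}\sum_kP_{\theta(k)}(\cL)\ =\ e^{-\gamma m}M^m\Pr[X\in\cL]\ \ge\ M^me^{-2\gamma m}\,.
\]
Together with~\eqref{eq:volume}, this yields
\[
\E\,e^{\beta\Delta(Z,\tX)}=\cN^{-1}\int e^{-\gamma D_0(z)}\,dz\le e^{3\gamma m}\,.
\]
By Jensen's inequality, $\E\,\Delta(Z,\tX)\le3\gamma m/\beta=3\delta n$.\qed
\end{proof}

\begin{lemma}\label{lem:entropy}
$\Hs(\tX)\ge(1-6\delta)hn$, and $\E\sum_i\bigl(1-g_i(Z)\bigr)\le8\delta n$.
\end{lemma}

\begin{proof}
\emph{Step 1: segments.} Fix a position $i$ and put $v_i=a_i/(\delta^2\sqrt m)$. Then $\varphi_i(v_i)=1$, and Lemma~\ref{lem:matrix}(i) gives $|\varphi_j(v_i)|\le\delta/b$ for $j\ne i$. Every point of $\R^m$ can be written uniquely as
\[
z_t=z_0+tv_i\,,\qquad\varphi_i(z_0)\in b\Z\,,\quad0\le t<b\,.
\]
In these coordinates Lebesgue measure is $d\nu(z_0)\,dt$. Here $\nu$ is $\|v_i\|_2$ times the surface measure on the hyperplanes $\{\varphi_i\in b\Z\}$.

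Fix a segment $\{z_t:0\le t<b\}$. Along it, $\theta_i(z_t)=\lfloor t\rfloor$. Let $S$ be the set of $j\ne i$ for which $\theta_j$ is constant on the segment. For $j\ne i$, the value of $\varphi_j$ varies by at most $\delta$ on the segment. Therefore
\begin{equation}\label{eq:contain}
G(z_t)\subseteq S\cup\{i\}\qquad\text{for all }t\in[0,b)\,.
\end{equation}
By non-signalling, the distribution $p$ of $X_S$ under $P_{\theta(z_t)}$ does not depend on $t$. For $y$ with $p(y)>0$, let $\pi^y_c$ be the distribution of $X_i$ given $X_S=y$ when $\theta_i=c$. Local uncertainty says that
\begin{equation}\label{eq:local}
\sum_{c\in\Z_b}\Hs(\pi^y_c)\ge bh\,.
\end{equation}
By (D1) and~\eqref{eq:contain}, the weight $e^{-D(z_t,x)}$ depends only on $t$, $y=x_S$ and $\xi=x_i$. Call it $w_y(t,\xi)$. The density of $(Z,\tX_S,\tX_i)$ at $(z_t,y,\xi)$ is then
\begin{equation}\label{eq:density}
\cN^{-1}\,p(y)\,\pi^y_{\lfloor t\rfloor}(\xi)\,w_y(t,\xi)\,.
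\end{equation}
Define
\[
F_y(t)=\sum_\xi\pi^y_{\lfloor t\rfloor}(\xi)\,w_y(t,\xi)\,,\qquad
\underline w_y=\inf_{t,\xi}w_y(t,\xi)\,,\qquad
\mu_i=\frac b\cN\int\sum_yp(y)\,\underline w_y\ d\nu(z_0)\,.
\]
In the last integral, $S$, $p$ and $\underline w_y$ depend on the segment. The number $\mu_i$ is the mass that remains if on each segment we replace the weight by its infimum.

\medskip\noindent
\emph{Step 2: little mass is lost.} We claim that
\begin{equation}\label{eq:flat}
\sum_i\mu_i\ge(1-4\delta)n\,.
\end{equation}
The function $F_y$ is Lipschitz on each interval $[c,c+1)$. At an integer $c$, its left and right limits are two averages of the numbers $w_y(c,\xi)$. By (D2), their ratio lies between $e^{-\beta}$ and $e^\beta$. Let $V_y=\int_0^b|F_y'(t)|\,dt$, where the derivative is taken between the jumps. Going from any $t$ to any $t'$ crosses at most $b-1$ jumps, so
\[
F_y(t')\ge e^{-(b-1)\beta}F_y(t)-V_y\,.
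\]
Also $w_y(t',\xi)\ge e^{-\beta}F_y(t')$, again by (D2). Hence $\underline w_y\ge e^{-b\beta}F_y(t)-V_y$ for every $t$. Integrating over $t$ gives
\begin{equation}\label{eq:segment}
b\,\underline w_y\ \ge\ e^{-b\beta}\int_0^bF_y(t)\,dt\ -\ bV_y\,.
\end{equation}
By (D3) and Rademacher's theorem, the gradient $\nabla D$ with respect to $z$ exists almost everywhere and has norm at most $(1+\sqrt2)\gamma\sqrt m$. The derivative of $D(z_t,x)$ in $t$ depends on $x$ only through $x_S$ and $x_i$. So at almost every point $z_t$,
\[
\cN^{-1}\sum_yp(y)F_y(t)=Q(z_t)\,,\qquad
\cN^{-1}\sum_yp(y)\,|F'_y(t)|\le\sum_xQ(z_t,x)\,\bigl|\langle\nabla D(z_t,x),v_i\rangle\bigr|\,.
\]
Multiply~\eqref{eq:segment} by $p(y)/\cN$, sum over $y$, and integrate over $z_0$. This gives
\[
\mu_i\ \ge\ e^{-b\beta}-b\,\E\bigl|\langle\nabla D(Z,\tX),v_i\rangle\bigr|\,.
\]
The random vector $\nabla D(Z,\tX)$ is the same for all $i$. By Lemma~\ref{lem:matrix}(ii), almost surely
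\[
b\sum_i|\langle\nabla D,v_i\rangle|
=\frac{b\,\|A\nabla D\|_1}{\delta^2\sqrt m}
\le\frac{b\sqrt2\,n\,(1+\sqrt2)\gamma}{\delta^2}
=(2+\sqrt2)\,\delta n\,.
\]
Since $e^{-b\beta}\ge1-\delta^2$ and $\delta^2+(2+\sqrt2)\delta\le4\delta$, the claim~\eqref{eq:flat} follows.

\medskip\noindent
\emph{Step 3: the cutoffs.} On a segment for position $i$, we have $g_i(z_t)=1$ for a set of $t$ of measure $(1-4\delta)b$. Moreover $Q(z_t)\ge\cN^{-1}\sum_yp(y)\underline w_y$ for all $t$. Hence $\Pr[g_i(Z)=1]\ge(1-4\delta)\mu_i$. By~\eqref{eq:flat},
\[
\E\sum_i\bigl(1-g_i(Z)\bigr)\le n-(1-4\delta)^2n\le8\delta n\,.
\]

\medskip\noindent
\emph{Step 4: the entropy.} Let $S_i(z)$ be the set $S$ of the segment through $z$ in direction $v_i$. By~\eqref{eq:contain}, it contains $G(z)\setminus\{i\}$. The chain rule and the fact that conditioning reduces entropy give
\[
\Hs(\tX\mid Z=z)\ \ge\ \Hs(\tX_{G(z)}\mid Z=z)\ \ge\ \sum_{i\in G(z)}\Hs\bigl(\tX_i\mid\tX_{S_i(z)},Z=z\bigr)\,.
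\]
Since $\Hs(\tX)\ge\int Q(z)\,\Hs(\tX\mid Z=z)\,dz$, we obtain $\Hs(\tX)\ge\sum_ie_i$, where
\[
e_i=\int_{\{z:\ i\in G(z)\}}Q(z)\,\Hs\bigl(\tX_i\mid\tX_{S_i(z)},Z=z\bigr)\,dz\,.
\]
Fix $i$ and a segment. By~\eqref{eq:density}, the distribution of $\tX_i$ given $Z=z_t$ and $\tX_S=y$ is
\[
\xi\mapsto\pi^y_{\lfloor t\rfloor}(\xi)\,w_y(t,\xi)/F_y(t)\,.
\]
This is a mixture in which $\pi^y_{\lfloor t\rfloor}$ has weight $\underline w_y/F_y(t)$. By concavity, its entropy is at least that weight times $\Hs(\pi^y_{\lfloor t\rfloor})$. Therefore
\[
Q(z_t)\,\Hs(\tX_i\mid\tX_S,Z=z_t)\ \ge\ \cN^{-1}\sum_yp(y)\,\underline w_y\,\Hs\bigl(\pi^y_{\lfloor t\rfloor}\bigr)\,.
\]
In each interval $[c,c+1)$, the condition $i\in G(z_t)$ holds for a set of $t$ of measure $1-2\delta$. Integrating over these $t$, using~\eqref{eq:local}, and then integrating over $z_0$ gives $e_i\ge(1-2\delta)h\mu_i$. By~\eqref{eq:flat},
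\[
\Hs(\tX)\ge(1-2\delta)(1-4\delta)hn\ge(1-6\delta)hn\,,
\]
which proves the lemma.\qed
\end{proof}

\paragraph{Completing the Proof.}
Let $X'$ be a member of $\cL$ nearest to $\tX$ in Hamming distance. This distance is at most $\Delta(Z,\tX)+\sum_i(1-g_i(Z))$. By Lemmas~\ref{lem:close} and~\ref{lem:entropy},
\[
\frac1n\sum_i\Pr[\tX_i\ne X'_i]\le11\delta\le\tfrac12\,.
\]
Apply Fano's inequality at each position, and use that $\Hb$ is concave and increases on $[0,\frac12]$. This gives
\[
(1-6\delta)hn\ \le\ \Hs(\tX)\ \le\ \Hs(X')+\sum_i\Hs(\tX_i\mid X'_i)\ \le\ \log|\cL|+\bigl(\Hb(11\delta)+11\delta\log d\bigr)n\,.
\]
Since $h\le\log d$, we conclude that $\log|\cL|\ge(h-\kappa(\delta))n$.\qed

\subsection{Proof of Lemma~\ref{lem:matrix} (Nearly Orthogonal Sign Vectors)}\label{app:matrix}

Let $t=\lceil\log n\rceil$, so that $m\le n\le2^t<2n$. We choose distinct $c_1,\dots,c_m\in\mathbb{F}_2^t$ one at a time. For $v\ne0$ put
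\[
T_j(v)=\sum_{l\le j}(-1)^{v\cdot c_l}\,,\qquad\Phi_j=\sum_{v\ne0}\cosh\bigl(\eta T_j(v)\bigr)\,.
\]
Suppose $c_{j+1}$ is uniform among the unused elements. Then $(-1)^{v\cdot c_{j+1}}$ has mean $-T_j(v)/(2^t-j)$. Writing $T=T_j(v)$, the mean of $\cosh(\eta T_{j+1}(v))$ is
\[
\cosh(\eta T)\cosh\eta-\frac{T\sinh(\eta T)\sinh\eta}{2^t-j}\ \le\ e^{\eta^2/2}\cosh(\eta T)\,.
\]
So choosing $c_{j+1}$ to minimize $\Phi_{j+1}$ ensures $\Phi_{j+1}\le e^{\eta^2/2}\Phi_j$. For every $v\ne0$ we then have
\[
e^{\eta|T_m(v)|}\le2\Phi_m\le4n\,e^{m\eta^2/2}\le e^{m\eta^2}\,,
\]
that is, $|T_m(v)|\le\eta m$. The search takes polynomial time, and the slack in $\Phi_0<2n-1$ allows it to be carried out with polynomial precision.

Take distinct $r_1,\dots,r_n\in\mathbb{F}_2^t$ and put $A_{il}=(-1)^{r_i\cdot c_l}$. Then $\langle a_i,a_j\rangle=T_m(r_i+r_j)$ for $i\ne j$, which gives (i). The matrix $A$ is a submatrix of a Hadamard matrix of order $2^t$, so its operator norm is at most $\sqrt{2n}$. Together with the Cauchy--Schwarz inequality, this gives (ii).\qed

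\end{document}
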